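\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{parameterrule}{Parameter Rule}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\ones}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}

\title{Sharp Thresholds for Multiplier Convergence and Local Optimality\\ in a Stochastic Interior-Point Algorithm}
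\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic interior-point algorithm of Curtis, Kungurtsev, Robinson, and Wang for nonconvex bound-constrained optimization is known to drive a subsequence of barrier gradients to zero almost surely. It is shown that, under the same hypotheses, the whole sequence vanishes, so that every primal-dual limit point satisfies the KKT conditions. For bounded scaling matrices, the exact requirement on the step size $\alpha_k$ and barrier parameter $\mu_k$ is $\alpha_k\log k=o(\mu_k)$. The conclusion is extended to unbounded Newton-type scalings, for which $\mu_k$ may be almost as small as $\alpha_k^2$. On the other side of the threshold, for definable objectives, nondegenerate noise, and suitable logarithmic schedules, every limit point is shown to be a local minimizer. Counterexamples show that the exponents in these schedules are sharp, and that bounded scalings cannot guarantee both multiplier convergence and local optimality. Newton-type scalings can.
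\end{abstract}

\section{Introduction}

An interior-point method replaces inequality constraints by a barrier term whose weight is driven to zero. With stochastic gradients, one cannot test whether a barrier subproblem has been solved, and the curvature of the barrier amplifies the noise. Curtis, Kungurtsev, Robinson, and Wang \cite{CKRW} addressed these difficulties for bound constraints by prescribing the barrier, neighborhood, and step-size sequences in advance. For uniformly bounded diagonal scaling matrices, their main theorem states that the norm of the barrier gradient has lower limit zero almost surely. Limit points of the corresponding subsequence are Karush-Kuhn-Tucker (KKT) points.

That theorem leaves three questions open. First, does the whole sequence of barrier gradients vanish? The authors point out that the usual argument breaks down because the barrier gradient is not Lipschitz continuous. Second, what holds for the Newton-type scaling used in their experiments? It is unbounded, so their theorem controls only a weighted norm, which can be small far from any KKT point. Third, are the limit points local minimizers? Barrier methods face a particular obstacle here: Gould and Toint \cite{GT} showed that strict local minimizers of the barrier subproblems can converge to a point with a feasible descent direction of negative curvature.

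Later stochastic interior-point methods handle more general constraints; see \cite{CJW} for a direct extension of \cite{CKRW}. The almost-sure guarantees of the trust-region methods in \cite{Fang,Felice,Heavy} again concern subsequences. He and Deng \cite{HD} give complexity bounds for a randomly selected iterate, and leave a guarantee for all late iterates open. The retrospective-approximation method in \cite{CKR} yields residuals that vanish in expectation. All of these are first-order results.

Outside the interior-point literature, the avoidance theorems in \cite{BHS,DDJ,Pem,QMMZ} exclude (active) strict saddles. On a box, these are points with both strict complementarity and negative curvature. Azizian et al.~\cite{AIMM} show that invariant measures of the unconstrained constant-step method put little mass near nonminimizing critical components. The use of logarithmic schedules to leave traps comes from simulated annealing \cite{GM,Kush}.

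\subsection{Contributions}

We answer the three questions for the algorithm of \cite{CKRW}, with one gradient estimate per iteration and with scaling matrices that may depend on the entire past.
\begin{enumerate}
\item[(i)] For bounded scalings, we replace the lower limit in the main theorem of \cite{CKRW} by a limit, with no additional hypothesis. The condition $\alpha_k\log k=o(\mu_k)$ used for this is also necessary (Theorem~\ref{th.first} and Proposition~\ref{pr.runs}).
\item[(ii)] We prove the same conclusion for Newton-type scalings. The only coupling between step size and barrier parameter is then $\alpha_k^2=o(\mu_k)$ (Theorem~\ref{th.first}).
\item[(iii)] For definable objectives on bounded boxes and nondegenerate noise, we give schedules for which every limit point is almost surely a local minimizer. We assume no strict complementarity, strict saddle property, or isolation of KKT points (Theorem~\ref{th.local}).
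\item[(iv)] We identify the two thresholds that limit (iii): one caused by the barrier, near $\mu_k=\alpha_k\log k$, and one caused by adaptive scaling, near $\alpha_k=\log^{-2}k$. The first makes (i) and (iii) incompatible, whereas (ii) and (iii) can hold together (Corollary~\ref{co.phase}).
\end{enumerate}
Our results are asymptotic and, like those of \cite{CKRW}, assume bounded gradient errors and diagonal scalings. Results (i) and (ii) allow polynomial schedules. Result (iii) requires logarithmic ones and gives no useful complexity bound.

\subsection{Notation}

The Euclidean norm is $\|\cdot\|$, and $\ones$ is the vector of ones. Reciprocals of vectors are taken componentwise, with $1/\infty=0$. The letters $c$ and $C$ denote positive constants that may change from line to line. These constants, the symbols $O(\cdot)$ and $o(\cdot)$, and the word ``large'' are deterministic unless a sample path has been fixed. Minimizers that depend on random data are selected measurably. A component of a set is a connected component. \emph{Definable} means definable in a fixed o-minimal expansion of the real field \cite{vdD}. Examples are semialgebraic functions and restrictions of real-analytic functions to compact boxes.

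\subsection{Organization}

Section~\ref{sec.alg} recalls the algorithm. Section~\ref{sec.analysis} proves the two convergence theorems, and Section~\ref{sec.obstacles} gives the matching counterexamples. Section~\ref{sec.conclusion} concludes.

\section{Algorithm}\label{sec.alg}

Given extended-real vectors $l<u$, we consider
\begin{equation}\label{prob}
 \min_{x\in\R^n} f(x)\quad\text{subject to}\quad x\in\B:=[l,u].
\end{equation}
The \emph{slacks} $s_j(x)$ of $x$ are the finite numbers among $x_i-l_i$ and $u_i-x_i$. Let $\mathcal N(\theta)$ be the set of points whose slacks are all at least $\theta$. The two assumptions in this section are implied by those of \cite{CKRW}.

\begin{assumption}\label{as.f}
The function $f$ is continuously differentiable near $\B$ and bounded below on $\B$. On $\B$, its gradient is $L$-Lipschitz and $\|\nabla f\|_\infty\le\kappa$. All slacks of all iterates are at most a constant $\chi$.
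\end{assumption}

We add a constant to $f$ so that $f\ge0$ on $\B$. If $\B$ is bounded, we take $\chi\ge\max_i(u_i-l_i)$. The barrier and the barrier-augmented objective are
\[
 b(x):=-\sum_j\log(s_j(x)/\chi),\qquad \phi_\mu:=f+\mu b .
\]
Thus $b\ge0$ at the iterates, and on the whole interior of $\B$ if $\B$ is bounded.

\begin{algorithm}[ht]
\caption{Stochastic interior-point method of \cite{CKRW}}\label{alg}
\begin{algorithmic}[1]
\Require sequences $\{\mu_k\}$, $\{\theta_k\}$, $\{\gamma_{k,\max}\}\subset(0,1]$, and a point $X_1\in\mathcal N(\theta_0)$
\For{$k=1,2,\dots$}
\State choose a diagonal $H_k\succ0$ and draw a gradient estimate $G_k$
\State set $d_k\gets-H_k^{-1}(G_k+\mu_k\nabla b(X_k))$ and choose a step size $A_k>0$
\State set $\Gamma_k\gets\max\{\gamma\in[0,\gamma_{k,\max}]:X_k+\gamma A_kd_k\in\mathcal N(\theta_k)\}$
\State set $X_{k+1}\gets X_k+\Gamma_kA_kd_k$
\EndFor
\end{algorithmic}
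\end{algorithm}

\begin{assumption}\label{as.noise}
For a filtration $\{\F_k\}$, the pair $(X_k,H_k)$ is $\F_k$-measurable and $(G_k,A_k)$ is $\F_{k+1}$-measurable. The error $\xi_k:=G_k-\nabla f(X_k)$ satisfies $\E[\xi_k|\F_k]=0$ and $\|\xi_k\|_\infty\le\sigma$.
\end{assumption}

The multiplier estimates are $Y_k:=\mu_k/(X_k-l)$ and $Z_k:=\mu_k/(u-X_k)$, and the barrier gradient is
\[
 P_k:=\nabla\phi_{\mu_k}(X_k)=\nabla f(X_k)-Y_k+Z_k .
\]
The KKT conditions for \eqref{prob} are
\begin{equation}\label{kkt}
 \nabla f(x)-y+z=0,\qquad 0\le x-l\perp y\ge0,\qquad 0\le u-x\perp z\ge0 .
\end{equation}
Let $\K$ be the set of KKT points $x$. It is contained in the closed set
\[
 \K_0:=\{x\in\B:\ \partial_if(x)=0\text{ whenever }l_i<x_i<u_i\}.
\]

\section{Convergence Analyses}\label{sec.analysis}

Assumptions~\ref{as.f} and \ref{as.noise} and the following rule are in force for the rest of the paper. Put $M_k:=I+\mu_k\nabla^2b(X_k)$, which is diagonal.

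\begin{parameterrule}\label{rule}
The deterministic positive sequences $\{\alpha_k\}$ and $\{\mu_k\}$ are nonincreasing and vanish, and both $\alpha_k/\alpha_{k+1}$ and $\mu_k/\mu_{k+1}$ are $1+O(1/k)$. One has $\theta_{k-1}=\vartheta\mu_k$ with $0<\vartheta<1/(\kappa+\sigma)$, and $\gamma_{k,\max}=1$ for large $k$. The step size satisfies $\alpha_k\le A_k\le(1+\beta_k)\alpha_k$ with deterministic $\beta_k\to0$. One of the following cases holds.
\begin{itemize}
\item[\rm(B)] Bounded scaling: $\underline rI\preceq H_k\preceq\overline rI$, $\ \alpha_k/\mu_k\to0$, and $\liminf k\alpha_k>0$. Put $\rho_k:=\alpha_k/\mu_k$.
\item[\rm(N)] Newton-type scaling: $\underline rM_k\preceq H_k\preceq\overline rM_k$, $\ \alpha_k^2/\mu_k\to0$, and $k\alpha_k\to\infty$. Put $\rho_k:=\alpha_k$.
\end{itemize}
Here $\underline r$ and $\overline r$ are positive constants.
\end{parameterrule}

The number $\rho_k$ will turn out to be the effective step size of the multipliers.

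\begin{remark}\label{rem.source}
The main theorem of \cite{CKRW} uses $\mu_k=\mu_1k^{t_\mu}$, where $t_\mu<-\frac12$, $t_\alpha<0$, $t_\mu+t_\alpha\ge-1$, and $t_\mu+2t_\alpha<-1$. With bounded scalings, its step size equals a deterministic number of order $\alpha_k:=k^{t_\mu+t_\alpha}$ plus a nonnegative term of size $O(k^{2t_\mu})$. Absorbing a bounded deterministic factor into $H_k$ gives case (B), with $\rho_k=O(k^{t_\alpha})$ and $\beta_k=O(k^{t_\mu-t_\alpha})\to0$. The lower bound on $\mu_1$ imposed there implies $\vartheta<1/(\kappa+\sigma)$. Its $\gamma_{k,\max}$ is at least $\min\{1,c\mu_k/\alpha_k\}$, hence eventually one. Finally, $\rho_k\log k\to0$ and $\sum\alpha_k(\rho_k+\beta_k)<\infty$. The scaling used in the experiments of \cite{CKRW}, a positive multiple of $I$ plus $\mu_k\nabla^2b(X_k)$, satisfies the matrix bounds in (N).
\end{remark}

\subsection{Preliminary Results}

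We first show that late steps are not truncated, using a sign argument from \cite{CKRW}. Write $\phi_k:=\phi_{\mu_k}(X_k)$. Let $\epsilon_k:=\alpha_k/\mu_k$ in case (B) and $\epsilon_k:=\alpha_k/\sqrt{\mu_k}$ in case (N), so that $\epsilon_k\to0$.

\begin{lemma}\label{lem.step}
For large $k$, one has $\Gamma_k=1$, and each slack changes by a factor $1+O(\epsilon_k)$ along the step. Moreover,
\begin{gather}
 \|P_k\|\le C,\qquad \|X_{k+1}-X_k\|\le C\alpha_k,\qquad c\alpha_kI\preceq\alpha_kM_kH_k^{-1}\preceq C\rho_kI,\label{bounds}\\
 \phi_{k+1}\le\phi_k-\alpha_kP_k^TH_k^{-1}(P_k+\xi_k)+C\alpha_k(\rho_k+\beta_k).\label{descent}
\end{gather}
\end{lemma}
\begin{proof}
The slacks of $X_k$ are at least $\vartheta\mu_k$. Hence $P_k$ is bounded and $I\preceq M_k\preceq C\mu_k^{-1}I$. Since $H_k^{-1}\preceq CI$ in both cases, \eqref{bounds} follows.

Let $s$ be a slack of $X_k$ that belongs to coordinate $i$. In case (B), $|A_kd_{k,i}|\le C\alpha_k\le C\epsilon_ks$. In case (N), the bound $|A_kd_{k,i}|\le C\epsilon_ks$ follows from $M_{k,ii}\ge1+\mu_k/s^2\ge2\sqrt{\mu_k}/s$. If $d_k$ decreases this slack, then
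\[
 \mu_k/s<\kappa+\sigma+\mu_k/(u_i-l_i-s).
\]
Either $s\ge(u_i-l_i)/2$ or the last term is $O(\mu_k)$. So, for a fixed $\vartheta'\in(\vartheta,1/(\kappa+\sigma))$ and large $k$, we have $s\ge\vartheta'\mu_k$. After a full step the slack is at least $(1-C\epsilon_k)\vartheta'\mu_k\ge\theta_k$. Thus $\Gamma_k=1$.

Along the step $\Delta:=X_{k+1}-X_k$, we have $\mu_k\nabla^2b\preceq CM_k$. Therefore
\[
 \phi_{k+1}\le\phi_{\mu_k}(X_{k+1})\le\phi_k+P_k^T\Delta+C\Delta^TM_k\Delta .
\]
The last term is $O(\alpha_k\rho_k)$ by \eqref{bounds}. Replacing $A_k$ by $\alpha_k$ in $P_k^T\Delta$ costs $O(\alpha_k\beta_k)$.
\end{proof}

We control the noise with a standard maximal inequality.

\begin{lemma}\label{lem.mart}
Let $N_j$ be $\F_{j+1}$-measurable with $\E[N_j|\F_j]=0$.
\begin{enumerate}
\item[\rm(a)] If $|N_j|\le w_j$ with $w_j$ being $\F_j$-measurable, then for all $\lambda,z>0$,
\[
 \P\Big[\exists k>m:\ \sum_{j=m}^{k-1}N_j\ge z+\tfrac\lambda2\sum_{j=m}^{k-1}w_j^2\Big]\le e^{-\lambda z}.
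\]
\item[\rm(b)] Suppose $|N_j|\le C$. Let $a_j\ge0$ be $\F_j$-measurable and bounded by a deterministic sequence that is $o(1/\log j)$. Almost surely, for every $\varepsilon>0$, all large $m$, and all $k\ge m$,
\[
 \Big|\sum_{j=m}^{k-1}a_jN_j\Big|\le\varepsilon\Big(1+\sum_{j=m}^{k-1}a_j\Big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
By Hoeffding's lemma, $\exp(\lambda\sum N_j-\frac{\lambda^2}2\sum w_j^2)$ is a nonnegative supermartingale, and (a) is its maximal inequality. For (b), apply (a) to $\pm a_jN_j$ with $z=\varepsilon$ and $\lambda=2\varepsilon^{-1}\log m$. For large $m$ and $j\ge m$, we have $\frac\lambda2C^2a_j^2\le\varepsilon a_j$. The failure probability is then at most $2m^{-2}$. Apply the Borel--Cantelli lemma for each rational $\varepsilon$.
\end{proof}

\subsection{Convergence of the Barrier Gradient}

In this subsection we suppose that $\alpha_k\log k\to0$ and that one of the following holds:
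\begin{equation}\label{alt}
 \text{(a) }\ \sum_k\alpha_k(\rho_k+\beta_k)<\infty;\qquad
 \text{(b) }\ \B\text{ is bounded and }f(\K_0)\text{ has empty interior}.
\end{equation}
On a bounded box, (b) holds if $f$ is $C^n$, by Sard's theorem on each face. It also holds if $f$ is definable, by Lemma~\ref{lem.values} below.

Let $\Sigma_{m,k}:=\sum_{j=m}^{k-1}\alpha_j$. The next lemma is in the spirit of the ODE method \cite{Ben}. It says that late iterates hardly move while $\Sigma_{m,k}$ stays bounded.

\begin{lemma}\label{lem.window}
Almost surely, $\{f(X_k)\}$ converges and, for each $T>0$,
\[
 \lim_{m\to\infty}\ \max_{k\ge m:\ \Sigma_{m,k}\le T}\Big(\|X_k-X_m\|+\sum_{j=m}^{k-1}\alpha_jP_j^TH_j^{-1}P_j\Big)=0 .
\]
\end{lemma}
\begin{proof}
Since all slacks lie in $[\vartheta\mu_k,\chi]$, we have $\phi_k-f(X_k)\to0$. By \eqref{descent} and Lemma~\ref{lem.mart}(b), almost surely, for each $\varepsilon>0$, large $m$, and all $k\ge m$,
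\begin{equation}\label{sumdescent}
 \phi_k\le\phi_m-\sum_{j=m}^{k-1}\alpha_jP_j^TH_j^{-1}P_j+\varepsilon(1+\Sigma_{m,k}).
\end{equation}

We claim that $\{\phi_k\}$ converges. Under \eqref{alt}(a), this holds because $\phi_k+C\sum_{j\ge k}\alpha_j(\rho_j+\beta_j)$ is eventually a nonnegative supermartingale. Under \eqref{alt}(b), suppose the bounded sequence $\{\phi_k\}$ does not converge. Choose $v_1<v_2$ strictly between its lower and upper limits such that $[v_1,v_2]$ misses the compact set $f(\K_0)$.

If $X_k\to x$ and $P_k^TH_k^{-1}P_k\to0$ along a subsequence, then $x\in\K_0$, because $H_{k,ii}$ stays bounded when $l_i<x_i<u_i$. Hence there is $\varepsilon_0>0$ such that $P_k^TH_k^{-1}P_k\ge\varepsilon_0$ for all large $k$ with $\phi_k\in[v_1,v_2]$. Since $\phi_{k+1}\le\phi_k+C\alpha_k$, there are arbitrarily large $m<k$ with $\phi_m\le v_1+o(1)$, with $\phi_j\in[v_1,v_2]$ for $m\le j<k$, and with $\phi_k>v_2$. This contradicts \eqref{sumdescent} for $\varepsilon<\min\{\varepsilon_0,(v_2-v_1)/2\}$, and the claim follows.

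Now \eqref{sumdescent} shows that the sum in the statement tends to zero. By the Cauchy--Schwarz inequality,
\[
 \|X_k-X_m\|\le C\Big(T\sum_{j=m}^{k-1}\alpha_jP_j^TH_j^{-1}P_j\Big)^{1/2}+\Big\|\sum_{j=m}^{k-1}\alpha_jH_j^{-1}\xi_j\Big\|+CT\sup_{j\ge m}\beta_j .
\]
The middle term tends to zero by Lemma~\ref{lem.mart}(b).
\end{proof}

We can now prove our first main theorem. Although $P_k$ is not a uniformly Lipschitz function of $X_k$, it differs from $X_k-Y_k+Z_k$ by such a function, and the latter vector obeys a stable recursion in each coordinate. This vector is a barrier analogue of the argument of S.~M.~Robinson's normal map \cite{Rob}, which Milzarek and Qiu \cite{MQ} use in a stochastic proximal method.

\begin{theorem}\label{th.first}
Suppose that Assumptions~\ref{as.f} and \ref{as.noise} and Parameter Rule~\ref{rule} hold, that $\alpha_k\log k\to0$, and that one of the conditions in \eqref{alt} holds. Then the following hold almost surely.
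\begin{enumerate}
\item[\rm(i)] The sequence $\{f(X_k)\}$ converges, $\liminf\|P_k\|=0$, and every limit point of $\{X_k\}$ is a KKT point.
\item[\rm(ii)] If $\rho_k\log k\to0$, which is automatic in case {\rm(N)}, then
\[
 \lim_{k\to\infty}\|\nabla\phi_{\mu_k}(X_k)\|=0,
\]
and every limit point of $\{(X_k,Y_k,Z_k)\}$ satisfies \eqref{kkt}.
\end{enumerate}
\end{theorem}
\begin{proof}
The entries of $Y_k$ and $Z_k$ lie in $[0,1/\vartheta]$, and their products with the corresponding slacks equal $\mu_k$. So, along any subsequence on which $P_k\to0$, limit points of $\{(X_k,Y_k,Z_k)\}$ satisfy \eqref{kkt} and limit points of $\{X_k\}$ lie in $\K$. In case (B), Lemma~\ref{lem.window} with $T=1$ gives indices $j(m)\ge m$ with $P_{j(m)}\to0$ and $X_{j(m)}-X_m\to0$. This proves (i) in that case. It remains to show that $\rho_k\log k\to0$ implies $P_k\to0$.

Let $W_k:=X_k+\mu_k\nabla b(X_k)$. Fix $i$ and put $a_k:=\alpha_kM_{k,ii}/H_{k,ii}\in[c\alpha_k,C\rho_k]$. By Lemma~\ref{lem.step},
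\[
 W_{k+1,i}-W_{k,i}=(1+O(\epsilon_k))M_{k,ii}(X_{k+1,i}-X_{k,i})+(\mu_{k+1}-\mu_k)\partial_ib(X_{k+1}).
\]
The last term has magnitude at most $Ck^{-1}\min\{1,\sqrt{\mu_k}M_{k,ii}\}$. This is $o(a_k)$, by the first entry of the minimum in case (N) and by the second in case (B). Hence
\[
 W_{k+1,i}-W_{k,i}=-a_k(P_{k,i}+\xi_{k,i}+o(1)).
\]
The difference $P_k-W_k=\nabla f(X_k)-X_k$ is a Lipschitz function of $X_k$. In particular, $P_{k+1}-P_k\to0$. By Lemmas~\ref{lem.mart}(b) and \ref{lem.window}, almost surely, for all $\varepsilon,T>0$ and large $m$,
\begin{equation}\label{dual}
 \Big|P_{k,i}-P_{m,i}+\sum_{j=m}^{k-1}a_jP_{j,i}\Big|\le\varepsilon\Big(2+\sum_{j=m}^{k-1}a_j\Big)\quad\text{whenever }\Sigma_{m,k}\le T+1 .
\end{equation}

Suppose $P_{k,i}\ge5\varepsilon$ for infinitely many $k$. For each such $k$, let $m\le k$ be the smallest index with $\Sigma_{m,k}\le T+1$ and $P_{j,i}\ge2\varepsilon$ for all $m\le j\le k$. Since $\sum\alpha_j=\infty$, the index $m$ tends to infinity with $k$. By \eqref{dual},
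\[
 P_{k,i}\le P_{m,i}+2\varepsilon-c\varepsilon\Sigma_{m,k}.
\]
By minimality of $m$, either $P_{m-1,i}<2\varepsilon$ or $\Sigma_{m,k}\ge T$. In the first case, $P_{k,i}\le4\varepsilon+o(1)$. In the second, $P_{k,i}\le C+2\varepsilon-c\varepsilon T$, which is negative if $T$ was chosen large. Both are contradictions. The same argument applies to $-P_{k,i}$.
\end{proof}

\begin{remark}
By Remark~\ref{rem.source}, part (ii) covers every choice of parameters for which \cite{CKRW} proves $\liminf\|P_k\|=0$ in the stochastic setting. For $A_k=\alpha_k=k^{-p}$ and $\mu_k=k^{-q}$, condition \eqref{alt}(a) allows $\frac12<p\le1$ and $0<q<2p-1$ in case (B). In case (N), it allows $\frac12<p<1$ and $0<q<2p$, so the barrier parameter may vanish faster than the step size.
\end{remark}

\subsection{Convergence to Local Minimizers}

In this subsection we add one assumption and one rule.

\begin{assumption}\label{as.def}
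The box $\B$ is bounded, $f|_\B$ is definable, and $\E[\xi_k\xi_k^T|\F_k]\succeq\sigma_0^2I$ for some $\sigma_0>0$ and all $k$.
\end{assumption}

The covariance bound can always be enforced by adding independent random signs, multiplied by $\sigma_0$, to the entries of $G_k$. The test objectives in \cite{CKRW} are real-analytic, hence definable on their boxes.

\begin{parameterrule}\label{rule.local}
One has $A_k=\alpha_k=O(\mu_k)$ and $\alpha_k\log k\to0$. Moreover, with $\omega_k:=\mu_k+\sqrt{\alpha_k}$,
\[
 t_k:=\omega_k\log(1/\omega_k)=o(\alpha_k\log k).
\]
\end{parameterrule}

An example is $\alpha_k=\log^{-3/2}(k+1)$ and $\mu_k=\log^{-1}(k+1)$. We use two facts from o-minimal geometry.
\begin{itemize}
\item[(D1)] A definable family of nonempty sets has a definable selection. A definable curve on $(0,\omega_0)$ is $C^1$ with monotone coordinates once $\omega_0$ is made small enough \cite{vdD}.
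\item[(D2)] Given a definable family of compact subsets of a bounded set, there is $C$ such that each member has at most $C$ components, and any two points of a component are joined in it by a path of length at most $C$.
\end{itemize}
For (D2), see \cite{KP}. It also follows from \cite{vdD}: trivialization and triangulation give a definable family of connecting paths, and the coordinates of these paths have a uniformly bounded number of monotone pieces.

Our first lemma locates the objective values at which the barrier gradient can be small.

\begin{lemma}\label{lem.values}
The sets $\K$ and $\K_0$ have finitely many components, and $f$ is constant on each. If $\omega$ is small and $\|\nabla\phi_\mu(x)\|+\mu\le\omega$, then $\dist(f(x),f(\K))\le C\omega\log(1/\omega)$.
\end{lemma}
\begin{proof}
Along a Lipschitz path in $\K_0$, each product $\partial_if(x)\dot x_i$ vanishes almost everywhere. With (D2), this proves the first statement.

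Let $g(x):=\max_{y\in\B}\nabla f(x)^T(x-y)$, which is continuous and vanishes exactly on $\K$. Since $-\nabla b(x)^T(x-y)=\sum_j(1-s_j(y)/s_j(x))\le2n$, the hypothesis gives $g(x)\le C\omega$. So it suffices to prove the bound on $\{x\in\B:g(x)\le\omega\}$.

By (D1), choose a definable maximizer $x(\omega)$ of $\dist(f(\cdot),f(\K))$ over this set. For small $\omega$, this curve is $C^1$ with monotone coordinates, and it tends to some $x(0)\in\K$. On the arc from $x(0)$ to $x(\omega)$, we have $|\partial_if(x)|\min\{x_i-l_i,u_i-x_i\}\le g(x)\le\omega$. Hence
\[
 |f(x(\omega))-f(x(0))|\le\sum_{i=1}^n\int_{l_i}^{u_i}\min\Big\{\kappa,\frac{\omega}{\min\{s-l_i,u_i-s\}}\Big\}\,ds\le C\omega\log(1/\omega).\qedhere
\]
\end{proof}

Now fix a component $\Cc$ of $\K$ containing a point that is not a local minimizer of \eqref{prob}. Let $f_*$ be the value of $f$ on $\Cc$, and choose $\delta>0$ such that all other values in $f(\K)$ differ from $f_*$ by at least $\delta$. Neighborhoods and boundaries in the next lemma are relative to $\B$.

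\begin{lemma}\label{lem.sublevel}
There are $s_0>0$ and an open neighborhood $\Uc$ of $\Cc$, on which $|f-f_*|<\delta/2$, with the following property. For $s\in(0,s_0]$, each component of $\{x\in\B:f(x)\le f_*+s\}$ that meets $\Uc$ contains a point where $f\le f_*-\delta$.
\end{lemma}
\begin{proof}
Let $\Cc_j$ range over the components of $\K$ with value $f_*$ that consist only of local minimizers. Each has an open neighborhood on which $f\ge f_*$ and which contains no other KKT points. A point of this neighborhood with $f=f_*$ is a local minimizer, so it lies in $\Cc_j$. Choose a compact neighborhood $\Uc_j$ of $\Cc_j$ inside the open one. Then $f>f_*+s_0$ on the boundary of every $\Uc_j$, for some $s_0\in(0,\delta)$. Put $\Uc:=\{|f-f_*|<\delta/2\}\setminus\bigcup_j\Uc_j$.

A component $S$ as in the statement misses these boundaries, and hence misses every $\Uc_j$. A minimizer of $f$ over $S$ is a KKT point, since otherwise a short feasible descent segment would lie in $S$. Its value is therefore either $f_*$ or at most $f_*-\delta$. If it were $f_*$, then its component in $\K$ would lie in the interior of $S$ and would consist of local minimizers. That component would be some $\Cc_j$, a contradiction.
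\end{proof}

We now study a short block of iterations. Fix a large $m$, and put
\[
 \alpha:=\alpha_m,\qquad\mu:=\mu_m,\qquad t:=t_m,\qquad N:=\lceil\log^5m\rceil .
\]
Constants below do not depend on $m$. Parameter Rule~\ref{rule.local} gives $t\ge\sqrt\alpha\ge1/\log m$ and $t/\alpha=o(\log m)$.

To treat both scalings at once, let $\varsigma:=0$ in case (B) and $\varsigma:=1$ in case (N). The map $\psi(x):=x+\varsigma\mu\nabla b(x)$ is a diffeomorphism from the interior of $\B$ onto a set $\D$. This set is the interior of $\B$ if $\varsigma=0$ and is $\R^n$ if $\varsigma=1$. The inverse $\pi$ acts coordinatewise and is increasing and $1$-Lipschitz. Put $F:=\nabla\phi_\mu\circ\pi$ and $\zeta_k:=\psi(X_k)$.

For $m\le k\le m+3N$, the ratios $\alpha_k/\alpha$ and $\mu_k/\mu$ are $1+O(N/m)$, so $F(\zeta_k)=P_k+O(\sqrt\alpha)$. In case (N), we also have $\epsilon_k=O(\sqrt\alpha)$. Lemma~\ref{lem.step} therefore gives
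\begin{equation}\label{frozen}
 \zeta_{k+1}=\zeta_k-\alpha D_k(F(\zeta_k)+\xi_k)+O(\alpha^{3/2}),\qquad\|F(\zeta_k)\|\le C,
\end{equation}
where $D_k:=(\alpha_k/\alpha)\psi'(X_k)H_k^{-1}$. This matrix is $\F_k$-measurable and diagonal, with entries in a fixed interval $[\underline d,\overline d]\subset(0,\infty)$ that we take to contain $1$. We call every diagonal matrix with entries in this interval \emph{admissible}.

Fix $\tau\in(0,1/L)$ with $\tau(1+L^2\overline d/(2\underline d))\le1$, and define
\[
 \Phi(z):=\phi_\mu(\pi(z))+\tfrac{\varsigma\tau}2\|F(z)\|^2 .
\]
This function is nonnegative and has compact sublevel sets in $\D$. For $\varsigma=1$, it is the normal-map merit function used in \cite{MQ}. The next lemma shows that it decreases for all admissible scalings.

\begin{lemma}\label{lem.merit}
Let $D$ be admissible.
\begin{enumerate}
\item[\rm(a)] For $z,z'\in\D$, one has $(z-z')^TD(F(z)-F(z'))\ge-\overline dL\|z-z'\|^2$.
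\item[\rm(b)] Along a Lipschitz curve in $\D$, one has $|\dot\Phi|\le C\|F\|\|\dot z\|$ almost everywhere.
\item[\rm(c)] Along a solution of $\dot z=-DF(z)$, one has $\dot\Phi\le-c\|F\|^2$ almost everywhere.
\end{enumerate}
\end{lemma}
\begin{proof}
The map $\nabla f\circ\pi$ is $L$-Lipschitz, and $\partial_ib\circ\pi$ is an increasing function of $z_i$ alone. This gives (a). If $\varsigma=0$, then $F=\nabla\Phi$, and (b) and (c) are immediate.

If $\varsigma=1$, then $F(z)=\nabla f(\pi(z))+z-\pi(z)$. With $J:=\pi'(z)$, which is diagonal with $0\preceq J\preceq I$, we obtain
\[
 |\dot\Phi-F^TJ\dot z-\tau F^T(I-J)\dot z|\le\tau L\|F\|\|J\dot z\| .
\]
This gives (b). For $\dot z=-DF$, put $w:=F^TJDF$, so that $\|J\dot z\|^2\le\overline dw$. Young's inequality and the choice of $\tau$ give
\[
 \dot\Phi\le-(1-\tau)w-\tau\underline d\|F\|^2+\tau L\|F\|(\overline dw)^{1/2}\le-\tfrac12\tau\underline d\|F\|^2.\qedhere
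\]
\end{proof}

Following Davis and Drusvyatskiy \cite{DD}, we measure progress with a Moreau envelope,
\[
 E(\zeta):=\min_{z\in\D}\big\{\Phi(z)+\tfrac1{2\nu}\|\zeta-z\|^2\big\}.
\]
Let $\hat\zeta_k$ be a minimizer for $\zeta=\zeta_k$, and put $\hat X_k:=\pi(\hat\zeta_k)$. We call iteration $k$ \emph{settled} if $\|F(\hat\zeta_k)\|\le\eta:=K\sqrt\alpha$. The constants $\nu>0$ and $K\ge1$ are fixed in the next proof.

\begin{lemma}\label{lem.settle}
If $k$ is settled, then $\|X_k-\hat X_k\|\le\|\zeta_k-\hat\zeta_k\|\le C\eta$. Let $k_0\in[m,m+2N]$ be a stopping time. With $\F_{k_0}$-conditional probability at least $ct$, some $k\in[k_0,k_0+N]$ is settled and satisfies $E(\zeta_k)<E(\zeta_{k_0})+t$.
\end{lemma}
\begin{proof}
Put $v:=(\zeta_k-\hat\zeta_k)/\nu$ and $\hat F:=F(\hat\zeta_k)$. We test the minimality of $\hat\zeta_k$ in two ways. Moving it toward $\zeta_k$ and using Lemma~\ref{lem.merit}(b) gives $\|v\|\le C\|\hat F\|$, which proves the first statement. Moving it along $\dot z=-D_kF(z)$ and using Lemma~\ref{lem.merit}(c) gives $v^TD_k\hat F\ge c\|\hat F\|^2$. These constants do not depend on $\nu$. By Lemma~\ref{lem.merit}(a), for small enough $\nu$,
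\[
 v^TD_kF(\zeta_k)\ge c\|\hat F\|^2-\overline dL\nu\|v\|^2\ge\tfrac c2\|\hat F\|^2 .
\]
Using $\hat\zeta_k$ as a trial point for $E(\zeta_{k+1})$, we find from \eqref{frozen} that
\[
 \E[E(\zeta_{k+1})|\F_k]\le E(\zeta_k)-\tfrac c2\alpha\|\hat F\|^2+C\alpha^{3/2}\|\hat F\|+C\alpha^2 .
\]
For large enough $K$, the right-hand side is at most $E(\zeta_k)-\alpha^2$ whenever $k$ is not settled.

Thus $E(\zeta_k)+\alpha^2(k-k_0)$ is a nonnegative supermartingale when stopped at the first settled index or at $k_0+N$. Its initial value is at most $\Phi(\zeta_{k_0})\le C$. By Markov's inequality, its final value is below $E(\zeta_{k_0})+t$ with probability at least $t/(C+t)$. Since $N\alpha^2\ge\log m$, on this event it stopped at a settled index.
\end{proof}

By Lemma~\ref{lem.values} and the definition of $\Uc$, there is a constant $C_0>0$ such that
\begin{equation}\label{floor}
 k\text{ settled and }\hat X_k\in\Uc\quad\Longrightarrow\quad|f(\hat X_k)-f_*|\le C_0t\ \text{ and }\ E(\zeta_k)\ge f_*-C_0t .
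\end{equation}
We will steer the process toward the lower set $\T:=\{z\in\D:\Phi(z)\le f_*-(C_0+2)t\}$. Let $V(z)$ be the infimum of the weighted length $\int(\|F\|+\eta)\|\dot z\|$ over Lipschitz paths in $\D$ from $z$ to $\T$. This Agmon-type distance plays the role of the Freidlin--Wentzell transition cost in \cite{AIMM}. The main geometric step is to bound it uniformly as the barrier degenerates.

\begin{lemma}\label{lem.distance}
The set $\T$ is nonempty. If $k$ is settled and $\hat X_k\in\Uc$, then $V(\hat\zeta_k)\le Ct$.
\end{lemma}
\begin{proof}
For $x\in\R^n$, the function $\phi_\mu+\frac1{2\tau}\|\cdot-x\|^2$ is strongly convex. Let $\prox(x)$ be its minimizer, which is continuous in $x$, and let $e(x)$ be its minimum value. Put $\Psi:=\psi\circ\prox$. Since $\tau\nabla\phi_\mu(\prox(x))=x-\prox(x)$, we have $\Phi(\Psi(x))\le e(x)$. For $x\in\B$, the trial point $(1-\mu)x+\mu(l+u)/2$ gives $e(x)\le f(x)+Ct$. Since $\min_\B f<f_*$, it follows that $\T\ne\emptyset$ for large $m$. Hence $V$ is finite and continuous.

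Write $x_0:=\hat X_k$. Since $\mu\nabla b(x_0)$ is bounded, the slacks of $x_0$ are at least $c\mu$. With \eqref{floor}, this gives $\phi_\mu(x_0)\le f_*+Ct$. Let $S_0$ be the component of $\{x\in\B:f(x)\le f_*+C_0t\}$ that contains $x_0$. Let $S_1$ be the segment from $x_0$ to $x_0+\tau\nabla\phi_\mu(x_0)$. On $S_1$ we have $e\le\phi_\mu(x_0)+\tau\eta^2/2$, and $\Psi$ maps the far endpoint of $S_1$ to $\hat\zeta_k$. So $S:=\Psi(S_0\cup S_1)$ is connected and contains $\hat\zeta_k$, and $\Phi\le f_*+Ct$ on $S$. By Lemma~\ref{lem.sublevel}, $S$ meets $\T$.

Let $\mathcal A:=\{z\in\D:\|F(z)\|\le\eta\}$. From any point of $S$, follow $\dot z=-F(z)$ until it enters $\T\cup\mathcal A$. By Lemma~\ref{lem.merit}(c), this takes finite time, and the weighted length traveled is at most $2\int\|F\|^2\le Ct$.

The sets $\mathcal A$, indexed by $(\mu,\eta)\in(0,1]^2$, form a definable family of compact sets. They are uniformly bounded, because $z=\pi(z)+\varsigma(F(z)-\nabla f(\pi(z)))$. By (D2), $\mathcal A$ has at most $C$ components, and $V$ varies by at most $C\eta\le Ct$ on each. Therefore $V(S)$ is covered by a bounded number of intervals of length $Ct$. Since $V(S)$ is an interval that contains zero, $V\le Ct$ on $S$.
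\end{proof}

Define $U(\zeta):=\min_{z\in\D}\{V(z)+\frac12\|\zeta-z\|^2\}$. Lemma~\ref{lem.merit}(b) gives $\Phi\le f_*-(C_0+2)t+CV$, so the minimum is attained. The same inequality, together with Lemmas~\ref{lem.settle} and \ref{lem.distance}, gives constants $C_1,C_2\ge1$ such that
\begin{equation}\label{Ubounds}
 E\le f_*-(C_0+2)t+C_2U,\qquad\text{and}\qquad U(\zeta_k)\le C_1t\ \text{ if $k$ is settled and }\hat X_k\in\Uc .
\end{equation}
The next lemma converts the bound on the distance into a probability of reaching $\T$ approximately.

\begin{lemma}\label{lem.steer}
Let $k_0\in[m,m+2N]$ be a stopping time. On the event $U(\zeta_{k_0})\le C_1t$, with $\F_{k_0}$-conditional probability at least $e^{-Ct/\alpha}$, some $k\in[k_0,k_0+N]$ satisfies $U(\zeta_k)\le t/C_2$.
\end{lemma}
\begin{proof}
Consider $k$ with $t/C_2<U(\zeta_k)\le2C_1t$. Let $z$ attain the minimum that defines $U(\zeta_k)$, and put $y:=\zeta_k-z$. Then $\|y\|^2\le4C_1t$. We claim that
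\begin{equation}\label{claim}
 \|y\|\ge\sqrt\alpha\qquad\text{and}\qquad y^TD_kF(z)\ge-\overline d\|y\|^2 .
\end{equation}

If $z\in\T$, then $\|y\|^2=2U(\zeta_k)\ge\alpha$ for large $m$, and $z$ is a point of $\T$ nearest to $\zeta_k$. The solution of $\dot z=-D_kF(z)$ stays in $\T$ by Lemma~\ref{lem.merit}(c). Hence $y^TD_kF(z)\ge0$.

If $z\notin\T$, then every path from $z$ to $\T$ crosses the sphere of small radius $r$ about $z$. So this sphere contains a point $z'$ with $V(z')\le V(z)-r(\|F(z)\|+\eta)+o(r)$ as $r\to0$. Minimality of $z$ gives $V(z')\ge V(z)-r\|y\|-r^2/2$. Hence $\|y\|\ge\|F(z)\|+\eta$, and \eqref{claim} holds in this case too.

With $\Delta:=\zeta_{k+1}-\zeta_k$, we have $U(\zeta_{k+1})-U(\zeta_k)\le R:=y^T\Delta+\frac12\|\Delta\|^2$. By \eqref{frozen} and \eqref{claim},
\[
 R=-\alpha y^TD_k(F(\zeta_k)+\xi_k)+O(\alpha^{3/2}\|y\|).
\]
Lemma~\ref{lem.merit}(a), \eqref{claim}, and the covariance bound now give
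\[
 |R|\le C\alpha\|y\|,\qquad\E[R|\F_k]\le C\alpha\|y\|^2,\qquad\E[R^2|\F_k]\ge c\alpha^2\|y\|^2 .
\]
With these constants, fix $\Lambda>0$ such that $c\Lambda^2/3-C\Lambda\ge1$. For large $m$, we have $|\Lambda R/\alpha|\le1$. Since $e^{-s}\ge1-s+s^2/3$ for $|s|\le1$,
\[
 \E[e^{-\Lambda R/\alpha}|\F_k]\ge1+\|y\|^2\ge1+\alpha .
\]

Thus $(1+\alpha)^{-(k-k_0)}e^{-\Lambda U(\zeta_k)/\alpha}$ is a submartingale with values in $[0,1]$, when stopped at $k_0+N$ or at the first exit of $U(\zeta_k)$ from $(t/C_2,2C_1t]$. By optional stopping, the probability of an exit at the lower end is at least
\[
 e^{-\Lambda C_1t/\alpha}-e^{-2\Lambda C_1t/\alpha}-(1+\alpha)^{-N}.
\]
The first term dominates, because $t/\alpha\to\infty$, $t/\alpha=o(\log m)$, and $N\alpha\ge\log^3m$.
\end{proof}

We can now prove our second main theorem.

\begin{theorem}\label{th.local}
Suppose that Assumptions~\ref{as.f}, \ref{as.noise}, and \ref{as.def} and Parameter Rules~\ref{rule} and \ref{rule.local} hold. Almost surely, $\dist(X_k,\Cc)\to0$ for a component $\Cc$ of $\K$ that consists entirely of local minimizers of \eqref{prob}. In case {\rm(N)}, also $P_k\to0$ almost surely, so every limit point of $\{(X_k,Y_k,Z_k)\}$ is a local minimizer together with its Lagrange multipliers.
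\end{theorem}
\begin{proof}
Lemma~\ref{lem.values} gives \eqref{alt}(b), so Theorem~\ref{th.first} applies. Since $\B$ is compact and $X_{k+1}-X_k\to0$, the limit points form a connected subset of $\K$. Hence $\{X_k\}$ approaches one of the finitely many components of $\K$. It suffices to show that it almost surely does not approach a component $\Cc$ of the kind fixed above.

Starting at a large iteration $m$, consider three consecutive stages.
\begin{enumerate}
\item By Lemma~\ref{lem.settle}, with conditional probability at least $ct$, there is a first settled index $k_1\le m+N$.
\item Suppose $\hat X_{k_1}\in\Uc$. By \eqref{Ubounds} and Lemma~\ref{lem.steer}, with conditional probability at least $e^{-Ct/\alpha}$, there is a first $k_2\in[k_1,k_1+N]$ with $E(\zeta_{k_2})\le f_*-(C_0+1)t$.
\item By Lemma~\ref{lem.settle}, with conditional probability at least $ct$, there is a settled $k_3\in[k_2,k_2+N]$ with $E(\zeta_{k_3})<f_*-C_0t$. By \eqref{floor}, $\hat X_{k_3}\notin\Uc$.
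\end{enumerate}
Choose $r_0>0$ such that $\Uc$ contains all points of $\B$ within $2r_0$ of $\Cc$. Since $\|X_k-\hat X_k\|\le C\eta<r_0$ at settled indices, we conclude that, for large $m$,
\[
 \P\big[\dist(X_k,\Cc)\ge r_0\text{ for some }k\in[m,m+3N]\ \big|\ \F_m\big]\ge(ct)^2e^{-Ct/\alpha}\ge m^{-1/4}.
\]
For $m=j^2$ with $j$ large, this event belongs to $\F_{(j+1)^2}$. Since $\sum j^{-1/2}=\infty$, L\'evy's conditional Borel--Cantelli lemma shows that, almost surely, infinitely many of these events occur.
\end{proof}

\section{Obstacles to Stronger Guarantees}\label{sec.obstacles}

We now show that the thresholds above are properties of the algorithm. In all examples, $A_k=\alpha_k$, and the entries of the errors are independent and uniform on $\{\pm\frac14\}$. All examples satisfy Assumptions~\ref{as.f}, \ref{as.noise}, and \ref{as.def}. The first result shows that $\rho_k\log k\to0$ is necessary in Theorem~\ref{th.first}(ii).

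\begin{proposition}\label{pr.runs}
{\rm(a)} In case {\rm(B)}, let $f(x)=x$, $\B=[0,1]$, and $H_k=1$. If $\limsup\alpha_k\mu_k^{-1}\log k>0$, then $\P[P_k\to0]=0$.

{\rm(b)} Let $f(x)=x^2/2$ and $\B=[-1,1]$, with $H_k=1$ in case {\rm(B)} and $H_k=M_k$ in case {\rm(N)}. If $\limsup\alpha_k\log k>0$, then almost surely some limit point is not a KKT point.
\end{proposition}
\begin{proof}
Choose indices $m$, each at least twice the previous one, along which the quantity in the hypothesis is bounded away from zero. With probability tending to one, $[m,2m)$ contains $\lfloor\frac12\log_2m\rfloor$ consecutive errors equal to $-\frac14$. These events are independent, so almost surely infinitely many occur. Note that $\alpha_{2m}\ge c\alpha_m$.

In (a), $P_k\to0$ would imply $X_k/\mu_k\to1$. Since $\mu_k$ is nonincreasing, $X_k$ could then increase by only $o(\mu_m)$ over such a run. But it increases by at least $c\alpha_m\log m\ge c\mu_m$. In (b), the only KKT point is $0$. If $X_k\to0$, then $P_k\to0$ and $H_k\to1$. Each late run then increases $X_k$ by at least $c\alpha_m\log m\ge c$, a contradiction.
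\end{proof}

In the remaining examples, the algorithm starts at a large iteration $m$, which amounts to shifting the parameter sequences. We use a drift estimate in the manner of Hajek \cite{Haj}.

\begin{lemma}\label{lem.trap}
Let $w_k\to0$ and $\lambda_k$ be deterministic positive sequences with $\lambda_k/\log k\to\infty$. Let $\{\Xi_k\}_{k\ge m}$ be adapted, with $\Xi_m\le1$. Suppose that, for all $k$ before the first index at which $\Xi$ exceeds $3$,
\[
 |\Xi_{k+1}-\Xi_k|\le w_k,\qquad\text{and}\qquad\E[\Xi_{k+1}-\Xi_k|\F_k]\le-\lambda_kw_k^2\ \text{ if }\Xi_k>1 .
\]
Then $\P[\sup_k\Xi_k>3]\to0$ as $m\to\infty$.
\end{lemma}
\begin{proof}
Stop the process when it first exceeds $3$. Its centered increments are bounded by $2w_k$. Put $\lambda_j^*:=\inf_{k\ge j}\lambda_k$. If the process exceeds $3$, then its last excursion above $1$ starts at some $j>m$ with $\Xi_j\le2$. Over that excursion, the centered increments sum to at least $1+\lambda_j^*\sum w_k^2$. By Lemma~\ref{lem.mart}(a) with $\lambda=\lambda_j^*/2$, the total probability is at most $\sum_{j>m}e^{-\lambda_j^*/2}$, which tends to zero.
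\end{proof}

The next example is adapted from Gould and Toint \cite{GT}. It shows that the barrier creates a trap under the very condition that makes the multipliers converge in case (B).

\begin{proposition}\label{pr.GT}
Suppose $\alpha_k\log k=o(\mu_k)$ and $k\alpha_k\to\infty$. Let $\B=[0,1]^3$ and $f(x)=\frac3{10}(\ones^Tx)^2-\frac25\|x\|^2$. The origin is not a local minimizer. Yet, with $H_k=I$ and $X_m=\sqrt{\mu_m}\,\ones$, one has $X_k\to0$ with probability tending to one as $m\to\infty$.
\end{proposition}
\begin{proof}
The first statement follows from $f(s,0,0)=-s^2/10$. Since $\nabla f(\ones)=\ones$ and $\nabla^2f\succeq-\frac45I$, for $\|v-\ones\|\le\frac19$ we have
\[
 (v-\ones)^T(\nabla f(v)-1/v)\ge-\tfrac45\|v-\ones\|^2+\sum_i(v_i-1)^2/v_i\ge\tfrac1{10}\|v-\ones\|^2 .
\]
While $v_k:=X_k/\sqrt{\mu_k}$ lies in this ball,
\[
 v_{k+1}=v_k-\alpha_k(\nabla f(v_k)-1/v_k)-\alpha_k\mu_k^{-1/2}\xi_k+o(\alpha_k).
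\]
Put $\Xi_k:=243\|v_k-\ones\|^2$. While $\Xi_k\le3$, its increments are at most $w_k:=C\alpha_k/\sqrt{\mu_k}$ in magnitude, and its drift is at most $-\frac15\alpha_k\Xi_k+o(\alpha_k)$. Lemma~\ref{lem.trap} applies with $\lambda_k=c\mu_k/\alpha_k$. On the event $\sup\Xi_k\le3$, we have $X_k=O(\sqrt{\mu_k})$.
\end{proof}

Our last example shows that logarithmic step sizes cannot be avoided when, as in \cite{CKRW}, the scaling may depend on the iterate. The scaling turns fluctuations in one direction into a restoring force in another.

\begin{proposition}\label{pr.ratchet}
Suppose $\alpha_k=O(\log^{-p}k)$ for some $p>2$, that $k\alpha_k^{3/2}\to\infty$, and that $\mu_k=o(\sqrt{\alpha_k})$. There are a polynomial $f$ on $[-1,1]^2$, for which $0$ is not a local minimizer, and adapted diagonal scalings $\frac12I\preceq H_k\preceq I$ such that, starting from $X_m=0$, one has $X_k\to0$ with probability tending to one as $m\to\infty$.
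\end{proposition}
\begin{proof}
Choose $\gamma\in(0,\frac12-\frac1p)$ and an even integer $h>1/(2\gamma)$. With $y:=x_1-x_2$ and $v:=x_1+x_2$, let
\[
 f:=\tfrac12v^2+\tfrac1{h+1}y^{h+1}.
\]
If $y_kv_k\ge0$, take $H_k^{-1}=\operatorname{diag}(2,1)$ and $\iota_k=1$. Otherwise, take $H_k^{-1}=\operatorname{diag}(1,2)$ and $\iota_k=-1$. Put $z_k:=v_k/\sqrt{\alpha_k}$ and
\[
 \Xi_k:=\alpha_k^{-\gamma}\big(|y_k|+\tfrac16\sqrt{\alpha_k}\cos z_k\big).
\]
If $\Xi_k\le3$ and $|v_k|\le\frac12$, then $|y_k|\le4\alpha_k^\gamma$, and both $y_k^h$ and the barrier force are $o(\sqrt{\alpha_k})$. Hence
\[
 y_{k+1}=y_k-\alpha_k(\iota_kv_k+\xi_k'+o(\sqrt{\alpha_k})),\qquad
 v_{k+1}=v_k-\alpha_k(3v_k+\xi_k''+o(\sqrt{\alpha_k})).
\]
Here $\xi_k'$ and $\xi_k''$ are conditionally centered, are bounded by $\frac34$, and have conditional variance $\frac5{16}$. By induction, $|v_k|\le\frac12$ until $\Xi$ first exceeds $3$.

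Suppose also that $\Xi_k>1$. Then $|y_k|\ge\frac12\alpha_k^\gamma$, so the step does not change the sign of $y_k$. The drift of $|y_k|$ is therefore $-\alpha_k^{3/2}(|z_k|+o(1))$. Taylor's theorem, with a third-order remainder $O(\alpha_k^2)$, gives
\[
 \sqrt{\alpha_k}\,\E\big[\cos(v_{k+1}/\sqrt{\alpha_k})-\cos z_k\,\big|\,\F_k\big]\le\alpha_k^{3/2}\big(4|z_k|-\tfrac5{32}\cos z_k+o(1)\big).
\]
Replacing $\alpha_k$ by $\alpha_{k+1}$ in the definition of $\Xi$ changes it by $O(\alpha_k^{-\gamma}/k)=o(\alpha_k^{3/2-\gamma})$. Since $\cos z\ge1-|z|$, the drift of $\Xi_k$ is at most
\[
 -\alpha_k^{3/2-\gamma}\big(\tfrac13|z_k|+\tfrac5{192}\cos z_k+o(1)\big)\le-c\alpha_k^{3/2-\gamma}.
\]
Because $p(\frac12-\gamma)>1$, Lemma~\ref{lem.trap} applies with $w_k=C\alpha_k^{1-\gamma}$ and $\lambda_k=c\alpha_k^{\gamma-1/2}$. On the event $\sup\Xi_k\le3$, we have $y_k\to0$ and $|v_k|\le\frac12$. The origin is the only KKT point with $y=0$ and $|v|\le\frac12$, so Theorem~\ref{th.first}(i) gives $X_k\to0$ almost surely on this event.
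\end{proof}

In both traps, $M_k$ is bounded. Switching to $H_k=M_k$ once $\Xi_k$ exceeds $3$ therefore turns Propositions~\ref{pr.GT} and \ref{pr.ratchet} into examples for case (N) as well.

We now collect the consequences. We call a property \emph{guaranteed} by a schedule $\{(\alpha_k,\mu_k)\}$ if, with $A_k=\alpha_k$, it holds almost surely for every shift of the schedule and for all data allowed by Assumptions~\ref{as.f}, \ref{as.noise}, and \ref{as.def} and the given case of Parameter Rule~\ref{rule}.

\begin{corollary}\label{co.phase}
In case {\rm(B)}, no schedule with $k\alpha_k\to\infty$ guarantees both that $P_k\to0$ and that all limit points are local minimizers. For $\alpha_k=\log^{-p}(k+1)$ and $\mu_k=\log^{-q}(k+1)$ with $0<q<p$, the following hold.
\begin{center}
\begin{tabular}{llll}
\hline
Property & Case & Guaranteed if & Not guaranteed if\\
\hline
All limit points are KKT points & {\rm(B), (N)} & $p>1$ & $p\le1$\\
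$P_k\to0$ & {\rm(B)} & $p-q>1$ & $p-q\le1$\\
$P_k\to0$ & {\rm(N)} & $p>1$ & $p\le1$\\
All limit points are local minimizers & {\rm(B), (N)} & $1<p<2$, $\ p-q<1$ & $p\le1$, $p>2$, or $p-q>1$\\
\hline
\end{tabular}
\end{center}
\end{corollary}
\begin{proof}
For the first statement, apply Proposition~\ref{pr.GT} if $\alpha_k\mu_k^{-1}\log k\to0$, and Proposition~\ref{pr.runs}(a) otherwise. The first three rows follow from Theorem~\ref{th.first} and Proposition~\ref{pr.runs}.

For the last row, Parameter Rule~\ref{rule.local} holds when $p>1$ and $\min\{q,p/2\}>p-1$, and then Theorem~\ref{th.local} applies. If $p\le1$, use Proposition~\ref{pr.runs}(b). If $p-q>1$, use Proposition~\ref{pr.GT}. If $p>2$ and $p-q\le1$, then $q>p/2$, and Proposition~\ref{pr.ratchet} applies.
\end{proof}

\section{Conclusion}\label{sec.conclusion}

We have strengthened the subsequence guarantee of \cite{CKRW} to convergence of the whole sequence of barrier gradients, and have found the exact condition on the schedule for this to hold. With bounded scalings, the same condition lets the barrier trap the iterates at a point that is not a minimizer. Newton-type scalings remove this conflict, because they reduce the effective step size of the multipliers from $\alpha_k/\mu_k$ to $\alpha_k$. We have not settled the boundary cases $p=2$ and $p-q=1$ in the last row of Corollary~\ref{co.phase}. Extensions to general constraints would need a substitute for the coordinatewise monotonicity of the barrier gradient, on which both theorems rely.

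\begin{thebibliography}{99}\small
\bibitem{AIMM} W.~Azizian, F.~Iutzeler, J.~Malick, and P.~Mertikopoulos. What is the long-run distribution of stochastic gradient descent? A large deviations analysis. arXiv:2406.09241, 2024.
\bibitem{Ben} M.~Bena\"im. Dynamics of stochastic approximation algorithms. In \emph{S\'eminaire de Probabilit\'es XXXIII}, pages 1--68. Springer, 1999.
\bibitem{BHS} P.~Bianchi, W.~Hachem, and S.~Schechtman. Stochastic subgradient descent escapes active strict saddles on weakly convex functions. \emph{Math. Oper. Res.}, 49:1761--1790, 2024.
\bibitem{CJW} F.~E.~Curtis, X.~Jiang, and Q.~Wang. Single-loop deterministic and stochastic interior-point algorithms for nonlinearly constrained optimization. arXiv:2408.16186, 2024.
\bibitem{CKR} F.~E.~Curtis, Z.~Khatti, and D.~P.~Robinson. A retrospective-approximation interior-point method. arXiv:2610.38857, 2026.
\bibitem{CKRW} F.~E.~Curtis, V.~Kungurtsev, D.~P.~Robinson, and Q.~Wang. A stochastic-gradient-based interior-point algorithm for solving smooth bound-constrained optimization problems. arXiv:2304.14907, 2023.
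\bibitem{DD} D.~Davis and D.~Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM J. Optim.}, 29:207--239, 2019.
\bibitem{DDJ} D.~Davis, D.~Drusvyatskiy, and L.~Jiang. Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization. \emph{Found. Comput. Math.}, 26:779--861, 2026.
\bibitem{vdD} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{Fang} Y.~Fang, J.~Kim, S.~Na, J.~Demmel, and J.~Lavaei. A trust-region interior-point stochastic sequential quadratic programming method. arXiv:2603.10230, 2026.
\bibitem{Felice} N.~Felice, S.~Shashaani, and L.~Roberts. An adaptive sampling interior-point trust-region method for derivative-free stochastic optimization with general constraints. arXiv:2612.00632, 2026.
\bibitem{GM} S.~B.~Gelfand and S.~K.~Mitter. Recursive stochastic algorithms for global optimization in $\R^d$. \emph{SIAM J. Control Optim.}, 29:999--1018, 1991.
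\bibitem{GT} N.~I.~M.~Gould and Ph.~L.~Toint. A note on the convergence of barrier algorithms to second-order necessary points. \emph{Math. Program.}, 85:433--438, 1999.
\bibitem{Haj} B.~Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. \emph{Adv. Appl. Probab.}, 14:502--525, 1982.
\bibitem{HD} C.~He and Z.~Deng. Stochastic interior-point methods for smooth conic optimization with applications. \emph{J. Mach. Learn. Res.}, 26:1--39, 2025.
\bibitem{KP} K.~Kurdyka and A.~Parusi\'nski. Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture. \emph{Adv. Stud. Pure Math.}, 43:137--177, 2006.
\bibitem{Kush} H.~J.~Kushner. Asymptotic global behavior for stochastic approximation and diffusions with slowly decreasing noise effects: global minimization via Monte Carlo. \emph{SIAM J. Appl. Math.}, 47:169--185, 1987.
\bibitem{MQ} A.~Milzarek and J.~Qiu. Convergence of a normal map-based prox-SGD method under the KL inequality. arXiv:2305.05828, 2023.
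\bibitem{Pem} R.~Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. \emph{Ann. Probab.}, 18:698--712, 1990.
\bibitem{QMMZ} J.~Qiu, B.~Ma, A.~Milzarek, and J.~Zhang. Stochastic saddle avoidance beyond unit excitation and smoothness: a pathwise Lyapunov--Perron framework. arXiv:2608.03001, 2026.
\bibitem{Rob} S.~M.~Robinson. Normal maps induced by linear transformations. \emph{Math. Oper. Res.}, 17:691--714, 1992.
\bibitem{Heavy} Trust-region interior-point stochastic sequential quadratic programming for expectation constrained optimization with heavy-tailed noise. arXiv:2612.29905, 2026.
\end{thebibliography}

\end{document}
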